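# How much over-parametrization do high-order losses need? A dichotomy for fully observed low-rank recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order losses have been proposed as an inexpensive substitute for over-parametrization in non-convex matrix sensing. We determine the limits of this proposal in the most favorable setting, where every entry of a positive semidefinite matrix of rank $r^*$ is observed without noise. For the pure loss of even order $l\ge4$, search rank $9l\,r^*$ removes all spurious solutions, regardless of the size of the matrix. This is optimal up to an absolute constant, since $9l$ cannot be replaced by any number below $l-3$. When the same loss is added to least squares as a penalty, no such guarantee exists. For every positive penalty weight and every search rank $r\ge14$, some ground truth of rank nine, with size depending on $r$, has a spurious local minimum. More generally, among convex polynomial losses minimized at zero residual, only pure powers admit a sufficient search rank that is independent of the dimension.

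## 1 INTRODUCTION

The landscape of a non-convex recovery problem can be changed by enlarging the search space or by changing the loss. The first option costs variables, while the second is almost free. It is therefore natural to ask how the two interact. We study this question for the Burer–Monteiro form of matrix sensing:

$$\min_{X\in\mathbb R^{n\times r}} f(X):=\tfrac12\|\mathcal A(XX^\top-M^*)\|_2^2. \tag{1}$$

Here $\mathcal A$ is linear, the ground truth $M^*\succeq0$ has rank $r^*$, and $r\ge r^*$ is the search rank. A spurious solution is a second-order critical point with $XX^\top\ne M^*$.

Ma, Chen, Lavaei and Sojoudi (2024) introduced the objectives

$$f^l(X):=\tfrac1l\|\mathcal A(XX^\top-M^*)\|_l^l,\qquad f^l_\lambda(X):=f(X)+\lambda f^l(X), \tag{2}$$

where $l$ is even and $\lambda>0$. They studied how the penalty strengthens negative curvature at critical points far from $M^*$, and proposed it as an alternative to over-parametrization. They left open what a high-order loss achieves together with a modest amount of over-parametrization.

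The difficulty of (1) is usually measured as follows.

**Definition 1 (RIP).** The operator $\mathcal A$ has the restricted isometry property of order $p$ with constant $\delta\in[0,1)$ if $(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|_2^2\le(1+\delta)\|M\|_F^2$ whenever $\operatorname{rank}M\le p$.

To isolate the effect of the loss, we mainly take $\mathcal A$ to be the identity. Then $\delta=0$, and (1) has no spurious solutions for any $r\ge r^*$. All three objectives above take the form

$$F_\psi(X):=\sum_{i,j=1}^n\psi\big((XX^\top-M^*)_{ij}\big) \tag{3}$$

for a convex polynomial $\psi$. Earlier work falls into two groups, according to whether the loss is well conditioned.

### 1.1 When the loss is well conditioned

Bhojanapalli et al. (2016) showed that a small RIP constant excludes spurious solutions of (1). Zhang et al. (2019) found the sharp constant $1/2$ in rank one. Zhang (2022) proved that a smooth, strongly convex loss with condition number $\kappa$ has no spurious solutions when $r\ge r^*$ and $r>\frac14(\kappa-1)^2r^*$. McRae and Zhang (2026) obtained sharp guarantees of this kind under restricted conditioning, and McRae (2026) weakened the upper isometry assumption for least squares.

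These results give no uniform bound for (2). The loss $t^l$ is not strongly convex, and the condition number of $t^2/2+\lambda t^l/l$ grows with the residual.

### 1.2 When the loss is not well conditioned

**Entrywise losses in rank one.** Josz et al. (2018) showed that the entrywise $\ell_p$ loss with $p>1$ has no spurious local minima when $r=r^*=1$. This is the closest positive result that we know. Its proof compares the coordinates of two vectors and is specific to rank one.

**Structured least squares.** Over-parametrization can succeed without RIP for particular operators, such as those of phase retrieval (McRae, 2025) and distance geometry (Criscitiello, 2026; Yan and Zhao, 2026). These works use a quadratic loss.

**Counterexamples at high search rank.** Zhang (2022) constructed spurious solutions at every search rank below $n$, using designed quadratic losses whose condition numbers grow with $r$. O'Carroll et al. (2022) constructed high-rank spurious minima for designed semidefinite programs.

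In (3), neither an operator nor a cost matrix can be designed. Once $\psi$ is fixed, the only input is $M^*$. This leads to our question: *For a given high-order loss, does some search rank independent of $n$ remove all spurious solutions, and how large must it be?*

### 1.3 Main Contributions

1. For even $l\ge4$, the fully observed objective $f^l$ has no spurious solutions when $r\ge9l\,r^*$. To our knowledge, this is the first dimension-free global guarantee for this loss beyond rank one. A version holds for positively weighted entries.
2. No ratio $r/r^*$ below $l-3$ suffices. The worst-case ratio is therefore $\Theta(l)$, so raising the order increases the need for over-parametrization.
3. The fully observed objective $f^l_\lambda$ can have spurious local minima at every $r\ge14$ with $r^*=9$. The same holds for every convex polynomial loss that vanishes to second order at zero and has at least two terms.

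### 1.4 Notations

For both vectors and matrices, $\|\cdot\|_p$ is the **entrywise** $\ell_p$ norm. The symbols $\circ$ and $\otimes$ denote the entrywise and Kronecker products. Scalar functions act on matrices entrywise. We write $\operatorname{diag}M$ for the diagonal of $M$, $M^+$ for its pseudoinverse, and $\mathbf 1$ for the all-ones vector. The set $\mathcal S_r$ consists of the positive semidefinite (PSD) matrices of rank at most $r$, with size given by context.

## 2 DISAPPEARANCE OF SPURIOUS SOLUTIONS FOR PURE POWERS

We begin with the derivatives of an entrywise objective, which follow by direct differentiation.

**Lemma 1.** Let $F(X)=\sum_{i,j}\psi_{ij}(E_{ij})$, where $E=XX^\top-M^*$ and the $\psi_{ij}=\psi_{ji}$ are polynomials. Put $S_{ij}=\psi_{ij}'(E_{ij})$. Then $\nabla F(X)=2SX$ and

$$\nabla^2F(X)[U,U]=\sum_{i,j}\psi_{ij}''(E_{ij})(UX^\top+XU^\top)_{ij}^2+2\langle S,UU^\top\rangle. \tag{4}$$

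Write $M^*=ZZ^\top$. At a critical point we have $SX=0$, so every matrix $B$ satisfies

$$\langle S,(Z-XB)(Z-XB)^\top\rangle=-\langle S,E\rangle.$$

The columns of $Z-XB$ thus supply negative curvature, and $B$ can be chosen to make the first term of (4) small. In the analysis of Zhang (2022), $XB$ is the orthogonal projection of $Z$ onto the range of $X$. We choose $B$ to fit the $\ell_l$ geometry instead.

Call $\mathcal A$ *entrywise* if $\mathcal A(M)=(a_{ij}M_{ij})_{i,j}$ with $a_{ij}=a_{ji}>0$, and put $\chi=\max a_{ij}^2/\min a_{ij}^2$. The identity has $\chi=1$. The benchmark operator $\mathcal A_\epsilon$ used by Ma et al. (2024) has $\chi\le\epsilon^{-2}$.

**Theorem 1.** Let $l\ge4$ be even, let $\mathcal A$ be entrywise, and let $M^*\succeq0$ have rank at most $r^*$, where $r^*\ge1$. If

$$r\ge9\chi^2\,l\,r^*,$$

then every second-order critical point $\hat X$ of $f^l$ satisfies $\hat X\hat X^\top=M^*$.

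All proofs are in the Appendix. Theorem 1 places no restriction on the size, scale, coherence or spectrum of $M^*$.

The linear dependence on $l$ deserves comment. The positive term in (4) carries a factor $l-1$, and treating this factor as a condition number would suggest a threshold of order $l^2r^*$. We save a factor of $l$ because the $\ell_l$ norm of a low-rank matrix controls its diagonal more tightly as $l$ grows. The next result shows that no further saving in order is possible.

**Definition 2.** A *trap* is a local minimum $\hat X$ with $\hat X\hat X^\top\ne M^*$ such that every continuous path from $\hat X$ to a global minimizer passes through a point of strictly larger objective value.

**Theorem 2.** Let $\mathcal A$ be the identity, let $l\ge4$ be even, and let $\varepsilon>0$. Fix either the objective $f^l$, or the objective $f^l_\lambda$ with any $\lambda>0$. There are $n$, a matrix $M^*\succeq0$ of rank $r^*$, and a search rank

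$$r\ge\max\{1,\ l-3-\varepsilon\}\,r^*$$

for which this objective has a trap $\hat X$ satisfying $M^*\hat X=0$ and

$$\|\hat X\hat X^\top-M^*\|_F^2\ge(l-2-\varepsilon)\operatorname{tr}(M^*)\,\sigma_r(\hat X)^2. \tag{5}$$

Since $M^*\hat X=0$, these traps are farther from the ground truth than the zero matrix is. For least squares with $\delta=0$, Theorem 1 of Ma et al. (2024) says that a critical point is a strict saddle once its squared distance exceeds $2\operatorname{tr}(M^*)\sigma_r(\hat X)^2$. By (5), any criterion of this form for a loss of order $l$ needs a constant of at least $l-2$, even under full observation.

## 3 PERSISTENCE OF SPURIOUS SOLUTIONS FOR MIXED LOSSES

For $r\ge9l\,r^*$, both summands of the fully observed objective $f+\lambda f^l$ are free of spurious solutions. They also have the same global minimizers. Nevertheless, no rank condition of this kind holds for their sum.

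**Theorem 3.** Let $\psi$ be a convex polynomial with $\psi(0)=\psi'(0)=0$ and at least two nonzero terms. For every $r\ge14$, there are $n$ and an $n\times n$ matrix $M^*\succeq0$ of rank nine such that $F_\psi$ has a trap in $\mathbb R^{n\times r}$. In particular, this holds for $f^l_\lambda$ with the identity operator, for every even $l\ge4$ and every $\lambda>0$.

The cause is a lack of homogeneity. Repeating a row $\mu$ times and scaling it by $s$ gives it weight $\mu s^2$ in the quadratic term and $\mu s^l$ in the term of order $l$. These two weights can be tuned separately. A fully observed problem can then imitate one in which certain entries are missing and others are enforced exactly.

The proof uses seven missing entries to force $XX^\top$, locally and in a limit, to contain a prescribed PSD component. The remaining columns must then approximate an *indefinite* matrix of rank eight. Under least squares, the best PSD approximation of such a matrix has low rank. Under a high-order loss it can use any prescribed number of columns, so no spare column is left for an escape.

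Theorems 1 and 3 together classify convex polynomial losses.

**Corollary 1.** Let $\psi\not\equiv0$ be a convex polynomial with $\psi(0)=\psi'(0)=0$. The following are equivalent.

1. For every $r^*\ge1$, there is an $r\ge r^*$ such that $F_\psi$ has no spurious local minimum for any $n$ and any $M^*\succeq0$ of rank at most $r^*$.
2. The loss is $\psi(t)=ct^l$ for some $c>0$ and some even $l\ge2$.

*Proof.* The second statement implies the first by Theorem 1 when $l\ge4$, and by the classical least-squares result when $l=2$. If the second statement fails, Theorem 3 contradicts the first at $r^*=14$. ∎

Ma et al. (2024) keep the quadratic term because $f^l$ is too flat near the ground truth. The objective $(f^l)^{2/l}$ is another way to restore quadratic growth in the residual. It has the same local minima as $f^l$, so all of them are global under the assumptions of Theorem 1.

## 4 WORKED EXAMPLES

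We illustrate both constructions for $l=4$ with calculations that can be checked by hand.

**A trap for the quartic loss.** Taking $R=16$ in the proof of Theorem 2 gives a $240\times240$ PSD matrix $G$ of rank $120$. Its diagonal entries are $15$, its other entries are $\pm1$, and its largest eigenvalue is $32$. Let $\Pi$ project onto its range, and set

$$\tau=15-15^{1/3},\qquad M^*=G-\tau\Pi,\qquad \hat X\hat X^\top=\tau(I-\Pi),$$

with $r=r^*=120$. The entrywise cube of the residual is $-G$, so $\hat X$ is critical. It is a trap because $3\tau\approx37.6>32$.

**An invisible entry.** Consider three kinds of rows, with a large parameter $\kappa$.

| Row | Scale $s$ | Relative multiplicity $\mu$ | Weight $\mu s^2$ | Weight $\mu s^4$ |
|---|---|---|---|---|
| ordinary | $1$ | $1$ | $1$ | $1$ |
| small | $\kappa^{-3}$ | $\kappa^{8}$ | $\kappa^{2}$ | $\kappa^{-4}$ |
| large | $\kappa^{3}$ | $\kappa^{-10}$ | $\kappa^{-4}$ | $\kappa^{2}$ |

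The weight of an entry is the product of the weights of its two rows. The small–large entry has weight $\kappa^{-2}$ in both terms, so the loss barely sees it. Every other entry involving a small or large row has weight at least $\kappa^2$ in one of the terms.

## 5 CONCLUSION

Under full observation, a pure loss of even order $l\ge4$ needs worst-case over-parametrization $r/r^*=\Theta(l)$. Adding a quadratic term destroys every dimension-free guarantee of this type. High-order penalties therefore cannot replace rank over-parametrization in worst-case landscape guarantees, and combining the two does not restore such guarantees.

The matrices in Theorem 3 have rows of very different magnitudes, and we give no bound on their size. The theorem does not address typical instances or the behavior of random initialization. We also leave open the best constant between $l-3$ and $9l$, the optimal dependence on $\chi$, and the smallest true rank possible in Theorem 3.

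## A Appendix

### A.1 Proofs in Section 2

We first give three lemmas. In these lemmas and the proof of Theorem 1, put $k=l/2$ and $k'=k/(k-1)$. The first lemma is a change-of-density argument in the spirit of Lewis (1978).

**Lemma 2.** Let $E$ be symmetric with at most $r^*$ negative eigenvalues. There is an $N\succeq0$ such that $E+N\succeq0$ and $\|\operatorname{diag}N\|_k\le\sqrt{r^*}\,\|E\|_l$.

*Proof.* Minimize $\|\operatorname{diag}N\|_k$ over the nonempty closed convex set $\{N\succeq0:E+N\succeq0\}$. A minimizer $N$ exists because PSD matrices with bounded diagonals are bounded. Let $\nu$ be the minimum, and assume $\nu>0$.

Put $w_i=(N_{ii}/\nu)^{k-1}$. Then $\|w\|_{k'}=1$, and first-order optimality gives $\sum_iw_iN'_{ii}\ge\nu$ for every feasible $N'$.

For $\eta>0$, let $D$ be diagonal with entries $\sqrt{w_i+\eta}$. Let $Q\succeq0$ be the negative spectral part of $DED$, so that $DED+Q\succeq0$ and $\operatorname{rank}Q\le r^*$. The matrix $D^{-1}QD^{-1}$ is feasible. Hence

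$$\nu\le\operatorname{tr}Q\le\sqrt{r^*}\,\|DED\|_F\le\sqrt{r^*}\,\|w+\eta\mathbf 1\|_{k'}\|E\|_l,$$

where the last step is Hölder's inequality. Let $\eta\to0$. ∎

The second lemma is the tensor-power argument of Welch (1974), in the rank form used by Alon (2009).

**Lemma 3.** If $E$ is square and $\operatorname{rank}E\le d$, then $\|\operatorname{diag}E\|_k^2\le e\,(2d/l+1/2)\,\|E\|_l^2$.

*Proof.* Write $E_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^d$. Then $E_{ij}^k=\langle u_i^{\otimes k},v_j^{\otimes k}\rangle$, so the matrix $(E_{ij}^k)$ has rank at most $\binom{d+k-1}{k}$. Change the signs of its rows to make its diagonal nonnegative. The trace of a matrix is at most the square root of its rank times its Frobenius norm, so

$$\sum_i|E_{ii}|^k\le\binom{d+k-1}{k}^{1/2}\|E\|_l^k.$$

The arithmetic–geometric mean inequality and $k!\ge(k/e)^k$ give $\binom{d+k-1}{k}^{1/k}\le e(d+k/2)/k$. Raising the display to the power $2/k$ finishes the proof. ∎

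**Lemma 4.** Suppose $XX^\top+N=ZZ^\top+P$ with $N,P\succeq0$, $X\in\mathbb R^{n\times r}$ and $Z\in\mathbb R^{n\times r^*}$. There are a matrix $B$ and an orthogonal projector $\Pi$ of rank at least $r-r^*$ such that

$$(Z-XB)(Z-XB)^\top\preceq N,\qquad X\Pi X^\top\preceq P.$$

*Proof.* The matrices $F_1=[X,N^{1/2}]$ and $F_2=[Z,P^{1/2}]$ satisfy $F_1F_1^\top=F_2F_2^\top$. Therefore $O=F_1^+F_2$ satisfies $F_1O=F_2$, $F_2O^\top=F_1$ and $OO^\top=F_1^+F_1\preceq I$.

Let $B\in\mathbb R^{r\times r^*}$ be the upper-left block of $O$. Then

$$Z-XB=N^{1/2}O_{21},\qquad X=ZB^\top+P^{1/2}O_{12}^\top.$$

Take $\Pi$ to be the projector onto $\ker B^\top$. Both claims follow because the blocks of $O$ are contractions. ∎

**Proof of Theorem 1.** Suppose $X$ is second-order critical and $E=XX^\top-ZZ^\top\ne0$, where $M^*=ZZ^\top$ and $Z$ has $r^*$ columns. By homogeneity we may assume that $\min a_{ij}=1$ and $\sum_{i,j}(a_{ij}E_{ij})^l=1$. Put $W_{ij}=a_{ij}^lE_{ij}^{l-2}\ge0$ and $S=W\circ E$. Then

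$$SX=0,\qquad\langle S,E\rangle=1,\qquad\|E\|_l\le1,\qquad\|W\|_{k'}\le\chi. \tag{6}$$

Define the bilinear form

$$\mathcal G(A,A')=\sum_{i,j}W_{ij}\big(A_{ii}A'_{jj}+A_{ij}A'_{ij}\big).$$

Since $\mathcal G(uu^\top,xx^\top)=\frac12\sum_{i,j}W_{ij}(u_ix_j+x_iu_j)^2$, this form is nonnegative on pairs of PSD matrices.

Take $N$ from Lemma 2, set $P=E+N$, and take $B,\Pi$ from Lemma 4. The matrix $N'=(Z-XB)(Z-XB)^\top$ satisfies $N'\preceq N$. By (6), it also satisfies $\langle S,N'\rangle=-1$.

For a unit vector $q$, the second-order condition in the direction $U=uq^\top$ reads

$$(l-1)\,\mathcal G(uu^\top,Xqq^\top X^\top)+u^\top Su\ge0.$$

Sum over the columns $u$ of $Z-XB$ and over an orthonormal basis of the range of $\Pi$. This gives

$$r-r^*\le(l-1)\,\mathcal G(N',X\Pi X^\top)\le(l-1)\big[\mathcal G(N',N)+\mathcal G(N',E)\big]. \tag{7}$$

We bound the two terms by Hölder's inequality. Since $|N'_{ij}N_{ij}|\le N_{ii}N_{jj}$,

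$$\mathcal G(N',N)\le2\chi\|\operatorname{diag}N\|_k^2\le2\chi r^*.$$

Likewise,

$$\mathcal G(N',E)=\sum_{i,j}W_{ij}N'_{ii}E_{jj}+\langle S,N'\rangle\le\chi\sqrt{r^*}\,\|\operatorname{diag}E\|_k-1.$$

Write $r+r^*=t\,l\,r^*$, so that $t\ge9\chi^2$. Lemma 3 with $d=r+r^*$ gives

$$\sqrt{r^*}\,\|\operatorname{diag}E\|_k\le\sqrt{2et\,(r^*)^2+er^*/2}\le\sqrt{2et}\;r^*+\frac{e}{4\sqrt{2et}}\le\sqrt{2et}\;r^*+\frac1\chi.$$

Substituting into (7) and adding $2r^*$ to both sides yields $t\,l\,r^*\le l\,\chi\,(2+\sqrt{2et})\,r^*$. Therefore

$$1\le\frac{2\chi}{t}+\chi\sqrt{\frac{2e}{t}}\le\frac29+\frac{\sqrt{2e}}3<1,$$

because $2e<49/9$. This is a contradiction. ∎

**Proof of Theorem 2.** We use the Steiner frames of Fickus et al. (2012), padded so that a real Hadamard matrix is available. Put $b=l-2$.

*Step 1: a Gram matrix with entries $\pm1$.* Wilson (1975) proved that, for fixed $b\ge2$ and all sufficiently large $v\equiv1\pmod{b(b-1)}$, a set of $v$ points has a family of $b$-element blocks covering each pair exactly once.

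Let $R$ be a large power of two, $t=\lfloor(R-1)/b\rfloor$ and $v=1+tb(b-1)$. Such a family has $vt$ blocks, with $tb$ blocks through each point. Add $R-1-tb<b$ singleton blocks at each point, so that every point lies in exactly $R-1$ blocks. Set

$$n=vR,\qquad r^*=v(t+R-1-tb),\qquad r=n-r^*.$$

Thus $r^*$ is the number of blocks. As $R\to\infty$, we have $r/r^*\to b-1=l-3$. When $l=4$, we have $r=r^*$ exactly.

Take a Hadamard matrix of order $R$ whose first column is $\mathbf 1$. At each point $x$, assign its other columns bijectively to the blocks through $x$. Define $\Phi\in\mathbb R^{n\times r^*}$, with rows indexed by pairs $(x,h)$ and columns indexed by blocks. If the block contains $x$, the entry is the $h$-th coordinate of the assigned column. Otherwise it is zero.

The columns of $\Phi$ are orthogonal, with squared norms $R$ or $bR$. Hence $G=\Phi\Phi^\top$ has rank $r^*$, and its nonzero eigenvalues lie in $[R,bR]$. Its diagonal entries are $R-1$. Distinct rows of $\Phi$ at the same point have inner product $-1$, and rows at different points share exactly one block. So every off-diagonal entry of $G$ is $\pm1$.

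*Step 2: the critical point.* Let $\psi(y)=y^l/l$ or $\psi(y)=y^2/2+\lambda y^l/l$, as appropriate. For $s>0$, define $\eta\ge1$ by $\psi'(s\eta)=(R-1)\psi'(s)$. As $s\to\infty$, we have $\eta\to(R-1)^{1/(l-1)}$ and $s\psi''(s)/\psi'(s)\to l-1$. Fix $s$ such that

$$\eta\le\sqrt R,\qquad s\psi''(s)\ge(l-\tfrac32)\psi'(s).$$

Let $\tau=R-1-\eta$, and let $\Pi$ project onto the range of $G$. Define $M^*$ and $\hat X\in\mathbb R^{n\times r}$ by

$$M^*=s(G-\tau\Pi),\qquad\hat X\hat X^\top=s\tau(I-\Pi).$$

Since $0<\tau<R$, the matrix $M^*$ is PSD of rank $r^*$, and $M^*\hat X=0$. The residual $E=s(\tau I-G)$ has diagonal entries $-s\eta$ and off-diagonal entries $-sG_{ij}$. Thus $\psi'(E)=-\psi'(s)G$, and $\hat X$ is critical.

*Step 3: the Hessian.* Write $U=\hat XA+U_\perp$ with $\hat X^\top U_\perp=0$. Every entry satisfies $\psi''(E_{ij})\ge\psi''(s)$, so (4) is at least

$$\psi''(s)s^2\tau^2\|A+A^\top\|_F^2+2\psi'(s)\big[(l-\tfrac32)\tau-(l-2)R\big]\|U_\perp\|_F^2.$$

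The bracket is positive for large $R$. The Hessian is then positive definite on the normal space of the compact orbit $\{\hat XQ:Q^\top Q=I\}$. By orthogonal invariance, the objective is strictly larger at all nearby points off this orbit. Hence $\hat X$ is a trap.

Finally, as $R\to\infty$,

$$n\sim(b-1)R^2,\quad\|E\|_F^2\sim s^2n^2,\quad\operatorname{tr}M^*\sim snR(1-1/b),\quad\sigma_r(\hat X)^2\sim sR.$$

So $\|E\|_F^2/(\operatorname{tr}(M^*)\sigma_r(\hat X)^2)\to b=l-2$, which proves (5). ∎

### A.2 Proofs in Section 3

Let $\psi$ be as in Theorem 3. It is strictly convex and positive away from zero. Its lowest and highest degrees $a<l$ are therefore even, with positive coefficients, and $l\ge4$. There are constants $c_1,c_2>0$ such that

$$c_1(t^a+t^l)\le\psi(t)\le c_2(t^a+t^l)\qquad\text{for all }t\in\mathbb R. \tag{8}$$

The next two lemmas construct an indefinite matrix of rank eight whose best PSD approximation uses every available column. We write $\hat g(k)$ for the Fourier coefficients of a function $g$ on the circle.

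**Lemma 5.** Put $\omega=3l-8$. There is a real even trigonometric polynomial $\varphi$ of degree three with the following properties.

1. Its coefficients are negative at $\pm1$ and positive at $0,\pm2,\pm3$.
2. All coefficients of $\psi'(\varphi)$ are nonnegative.
3. The function $\psi''(\varphi)$ is everywhere positive. Its coefficients are negative at $\pm\omega$ and nonnegative elsewhere.

*Proof.* Put $\xi=(2l-5)/4$. For large $\Lambda$, consider the positive function

$$\varphi_0(\theta)=\Lambda^3-2\xi\Lambda^{-2}\cos\theta+2\cos2\theta+2\Lambda^2\cos3\theta.$$

Fix $j\in\{l-2,l-1\}$ and $|k|\le3j$. The $k$-th coefficient of $\varphi_0^j$ is a sum over $j$-tuples from $\{-3,\dots,3\}$ with sum $k$. Give the entries $0,\pm1,\pm2,\pm3$ the weights $3,-2,0,2$, respectively. Each tuple contributes a constant times $\Lambda$ raised to its total weight.

Each of the following exchanges preserves the sum and strictly increases the weight:

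$$\begin{aligned}(1,2)&\to(3,0),&(1,1)&\to(2,0),&(1,0)&\to(3,-2),\\(1,-1)&\to(0,0),&(1,-2)&\to(2,-3),&(1,-3)&\to(0,-2).\end{aligned}$$

So a tuple of maximal weight can contain $1$ only if all its other entries are $3$, which forces $k=3j-2$. The symmetric statement holds for $-1$. If $|k|\ne3j-2$, all tuples of maximal weight therefore contribute positively, and the coefficient is positive for large $\Lambda$.

If $k=3j-2$, the entries different from $3$ are either a single $1$ or two $2$'s. The coefficient is then exactly

$$j\Lambda^{2j-4}\Big(\frac{j-1}2-\xi\Big).$$

The last factor equals $1/4$ for $j=l-1$ and $-1/4$ for $j=l-2$. Note that $3(l-2)-2=\omega$.

Now take $\varphi=A\varphi_0$ with $A$ large. The functions $A^{1-l}\psi'(\varphi)$ and $A^{2-l}\psi''(\varphi)$ have degrees $3(l-1)$ and $3(l-2)$. They converge to positive multiples of $\varphi_0^{l-1}$ and $\varphi_0^{l-2}$. All the signs found above are strict, so they persist. ∎

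**Lemma 6.** For every $q\ge1$, there is a symmetric matrix $L$ with exactly six positive and two negative eigenvalues that has the following property. If $P$ minimizes

$$h(P):=\sum_{i,j}\psi\big((P+L)_{ij}\big)$$

over $\mathcal S_q$, then the range of $P$ and the positive eigenspace of $L$ together span a space of dimension $q+6$.

*Proof.* Put $p=\omega(q+1)\ge8$. For a smooth even function $g$ on the circle, let $[g]$ be the $p\times p$ circulant matrix with entries $g(2\pi(i-j)/p)$. Its eigenvalue at frequency $k\in\mathbb Z_p$ is $p\sum_{m\equiv k\ (\mathrm{mod}\ p)}\hat g(m)$.

*Step 1: a weighted least-squares problem.* Let $w=\psi''(\varphi)$. Write $w=w_1+w_2$, where $w_1$ contains the frequencies divisible by $\omega$. Since $2\omega>3(l-2)$,

$$w_1(\theta)=\hat w(0)(1-\gamma\cos\omega\theta)\quad\text{for some }\gamma>0.$$

The function $w_1$ is an average of translates of $w$, so it is positive and $\gamma<1$. By the geometric series, $g=1/w_1$ has positive coefficients at all multiples of $\omega$ and zero coefficients elsewhere. Hence

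$$[g]=\tau\mathbf 1\mathbf 1^\top+P_1,$$

where $\tau>0$ and $P_1\succeq0$. The range of $P_1$ is spanned by the $q$ nonzero frequencies of $\mathbb Z_p$ that are divisible by $\omega$.

The function $wg=1+w_2g$ has nonnegative coefficients, and they vanish at the nonzero multiples of $\omega$. Consequently

$$[wg]\succeq0,\qquad[wg]P_1=0. \tag{9}$$

Let $J_\pm=\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}$, and define

$$L_0=J_+\otimes[\varphi],\qquad L_1=\tau J_-\otimes\mathbf 1\mathbf 1^\top,\qquad\bar P=J_-\otimes P_1.$$

The matrix $W=\psi''(L_0)=J_+\otimes[w]$ has positive entries, so $\|A\|_W^2=\sum_{i,j}W_{ij}A_{ij}^2$ defines a norm. By (9), the matrix $W\circ(\bar P+L_1)=J_-\otimes[wg]$ is PSD and annihilates $\bar P$. These are the optimality conditions for minimizing $\|P+L_1\|_W^2$ over $P\succeq0$. By strict convexity, $\bar P$ is the unique minimizer.

*Step 2: perturbation.* For $\epsilon>0$, the matrix $L_0+\epsilon L_1$ has six positive and two negative eigenvalues. The projector $\Pi_+$ onto its positive eigenspace does not depend on $\epsilon$, and $\Pi_+\bar P=0$. Let $h_\epsilon$ be the objective with $L=L_0+\epsilon L_1$, and let $P_\epsilon$ be any of its minimizers over $\mathcal S_q$. Minimizers exist by coercivity.

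The matrix $S=\psi'(L_0)=J_+\otimes[\psi'(\varphi)]$ is PSD. Thus $0$ is the unique minimizer of the strictly convex function $h_0$ on the PSD cone. Since $h_\epsilon(P_\epsilon)\le h_\epsilon(0)$, coercivity gives $P_\epsilon\to0$ as $\epsilon\to0$.

We have $\langle S,L_1\rangle=\langle S,\bar P\rangle=0$. As $(P,\epsilon)\to0$, Taylor expansion therefore gives

$$h_\epsilon(P)=h_0(0)+\langle S,P\rangle+\big(\tfrac12+o(1)\big)\|P+\epsilon L_1\|_W^2.$$

Compare $P_\epsilon$ with $\epsilon\bar P\in\mathcal S_q$, and use $\langle S,P_\epsilon\rangle\ge0$. We obtain

$$\|P_\epsilon/\epsilon+L_1\|_W\le(1+o(1))\,\|\bar P+L_1\|_W.$$

By Step 1, $P_\epsilon/\epsilon\to\bar P$ for every choice of minimizers. The matrix $\bar P+\Pi_+$ has rank $q+6$, and rank is lower semicontinuous. Hence, for small enough $\epsilon$, every minimizer satisfies $\operatorname{rank}(P_\epsilon/\epsilon+\Pi_+)=q+6$. Take $L=L_0+\epsilon L_1$. ∎

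**Proof of Theorem 3.** We first build an isolated family of wrong matrix completions, and then make it persist in a fully observed problem. Yalçın et al. (2022) also obtain spurious minima by perturbing isolated completions, in problems where entries are actually missing.

Put $q=r-13$ and take $L$ and $h$ from Lemma 6. Let $\mathcal P$ be the nonempty compact set of minimizers of $h$ on $\mathcal S_q$, and let $h_{\min}$ be the minimum. Write the spectral decomposition as $L=V_0V_0^\top-ZZ^\top$, where $V_0$ has six columns and $Z$ has two.

*Step 1: a completion problem.* Define

$$C=[I_6,\mathbf 1]\in\mathbb R^{6\times7},\quad\Gamma=I_7+C^\top C,\quad V=V_0(I_6+CC^\top)^{1/2},\quad Y=VC.$$

For symmetric $B$ and diagonal $T\in\mathbb R^{7\times7}$, put

$$\mathcal M(B,T)=\begin{pmatrix}B&Y&Y\\Y^\top&\Gamma&\Gamma-2T\\Y^\top&\Gamma-2T&\Gamma\end{pmatrix}.$$

Call the rows of the first block *ordinary*. Label the others $1^+,\dots,7^+$ and $1^-,\dots,7^-$. Taking averages and half-differences of the rows and columns $j^\pm$ shows that $\mathcal M(B,T)$ is congruent to

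$$\begin{pmatrix}B&Y\\Y^\top&\Gamma-T\end{pmatrix}\oplus T. \tag{10}$$

Let $B^\circ=ZZ^\top+Y\Gamma^{-1}Y^\top$ and $M^\circ=\mathcal M(B^\circ,0)$. Taking a Schur complement in (10) shows that $M^\circ$ is PSD of rank $7+2=9$. The identity $I-C\Gamma^{-1}C^\top=(I+CC^\top)^{-1}$ gives

$$VV^\top-B^\circ=L. \tag{11}$$

Consider the compact set

$$\Omega=\{\mathcal M(P+VV^\top,I):P\in\mathcal P\}.$$

For these matrices, the first summand of (10) equals

$$(P\oplus0)+\begin{pmatrix}V\\C^\top\end{pmatrix}\begin{pmatrix}V\\C^\top\end{pmatrix}^{\!\top}.$$

Hence $\Omega\subset\mathcal S_r$, because $q+6+7=r$.

Lemma 6 gives $\operatorname{rank}(P+VV^\top)=q+6$ for all $P\in\mathcal P$. By compactness, we can choose $\eta>0$ such that every $\mathcal M(B,T)$ within distance $\eta$ of $\Omega$ has $\operatorname{rank}B\ge q+6$ and $T\succ0$. Define the compact set

$$\mathcal K=\{M\in\mathcal S_r:\operatorname{dist}(M,\Omega)\le\eta\}.$$

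Note that $M^\circ\notin\mathcal K$, because it has $T=0$.

*Step 2: rigidity.* We claim that

$$\mathcal M(B,T)\in\mathcal K\quad\Longrightarrow\quad T=I\ \text{ and }\ B-VV^\top\in\mathcal S_q. \tag{12}$$

Since $T$ has rank seven, the first summand of (10) is PSD with rank at most $q+6\le\operatorname{rank}B$. Its Schur complement with respect to $B$ therefore vanishes:

$$\Gamma-T=Y^\top B^+Y.$$

The vector $u=(1,1,1,1,1,1,-1)^\top$ satisfies $Cu=0$, so $Yu=0$ and $\Gamma u=u$. Thus $Tu=u$. Since $T$ is diagonal and $u$ has no zero entry, $T=I$.

The lower-right block of the first summand is now $C^\top C$, which has rank six. The Schur complement with respect to this block is $B-Y(C^\top C)^+Y^\top=B-VV^\top$. It is PSD with rank at most $q$, which proves (12).

*Step 3: imitating the missing entries.* Assign exponents to the rows by

$$(\alpha_i,\beta_i)=\begin{cases}(0,0),&i\text{ ordinary},\\(3^j,\,-2\cdot3^j),&i=j^+,\\(-2\cdot3^j,\,3^j),&i=j^-.\end{cases}$$

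For a large integer $\kappa$, put $s_i=\kappa^{\beta_i-\alpha_i}$ and $\mu_i=\kappa^{l\alpha_i-a\beta_i}$, and define

$$H_\kappa(M)=\sum_{i,i'}\mu_i\mu_{i'}\,\psi\big(s_is_{i'}(M-M^\circ)_{ii'}\big).$$

By (8), a term with residual $t=(M-M^\circ)_{ii'}$ lies between $c_1$ and $c_2$ times

$$\kappa^{(l-a)(\alpha_i+\alpha_{i'})}\,t^a+\kappa^{(l-a)(\beta_i+\beta_{i'})}\,t^l.$$

There are three kinds of terms.

- If both rows are ordinary, the term is exactly $\psi(t)$.
- If $\{i,i'\}=\{j^+,j^-\}$, both exponent sums equal $-3^j$. The term tends to zero uniformly on $\mathcal K$.
- In all other cases, one exponent sum is a positive integer. For rows of opposite signs, this holds because $3^j>2\cdot3^m$ when $j>m$. The term is at least $c_1\kappa\min\{t^a,t^l\}$.

Let $M_\kappa$ be any minimizer of $H_\kappa$ on $\mathcal K$. Comparing with a point of $\Omega$ and using (11), we get $H_\kappa(M_\kappa)\le h_{\min}+o(1)$.

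Any limit point of $M_\kappa$ must therefore agree with $M^\circ$ on all entries of the third kind, so it has the form $\mathcal M(B,T)$. By (12), $T=I$ and $B=P+VV^\top$ with $P\in\mathcal S_q$. All terms of $H_\kappa$ are nonnegative, so (11) gives $h(P)\le h_{\min}$. The limit point thus lies in $\Omega$.

Fix $\kappa$ so large that every minimizer of $H_\kappa$ on $\mathcal K$ is at distance less than $\eta$ from $\Omega$. Let $\hat M$ be one of them. Then $\hat M$ is a local minimizer of $H_\kappa$ on $\mathcal S_r$. Every continuous path in $\mathcal S_r$ from $\hat M$ to $M^\circ$ contains a point at distance exactly $\eta$ from $\Omega$, and at that point $H_\kappa>H_\kappa(\hat M)$.

*Step 4: removing the weights.* The numbers $\mu_i$ are rational. Choose $c>0$ such that all $m_i=c\mu_i$ are integers, and put $n=\sum_im_i$. Let $D$ be diagonal with entries $s_i$. Form $M^*$ from $DM^\circ D$ by repeating row and column $i$ exactly $m_i$ times. Then $M^*$ is PSD of rank nine.

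For $X\in\mathbb R^{n\times r}$, let $\bar X$ be obtained by averaging the rows within each group of copies. Put $M(X)=D^{-1}\bar X\bar X^\top D^{-1}\in\mathcal S_r$. The entries of $\bar X\bar X^\top$ are the block averages of $XX^\top$. Jensen's inequality on each block gives

$$F_\psi(X)\ge c^2H_\kappa(M(X)), \tag{13}$$

with equality when the rows within each group coincide.

Choose $\hat X$ with coinciding rows in each group and $M(\hat X)=\hat M$. By (13) and the continuity of $M(\cdot)$, it is a local minimum of $F_\psi$. Every global minimizer $X^*$ satisfies $X^*X^{*\top}=M^*$, and hence $M(X^*)=M^\circ\ne\hat M$. By Step 3 and (13), every continuous path from $\hat X$ to $X^*$ contains a point where $F_\psi>F_\psi(\hat X)$. Therefore $\hat X$ is a trap. ∎
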